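# Bayesian Active Learning by Annealed Soft MOCU: Sharp Thresholds for Convergence and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning by the mean objective cost of uncertainty (MOCU) is optimal for one query but can get stuck. Soft MOCU repairs this by replacing a maximum with a log-sum-exp function of sharpness $k$, and it tends to MOCU as $k\to\infty$. In this paper, we ask how fast $k=k_n$ may grow with the number $n$ of labels, and whether growth helps. For nondecreasing schedules, convergence holds on all finite problems exactly when $\liminf k_n/n=0$, on all finite pools with noisy labels exactly when $\liminf k_n/\log n\le2$, and on all problems exactly when $\liminf k_n/\log n\le1$. Moreover, for regular, possibly correlated priors on a finite pool, every unbounded schedule with $k_n-2\log n+3\log\log n\to-\infty$ is asymptotically optimal among all active learning methods, including the leading constant. This window is sharp for Dirichlet priors. Every fixed $k$ has a strictly worse constant, and if the same expression tends to $+\infty$, the regret decays more slowly than every power of $n$.

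## 1 INTRODUCTION

One-step-look-ahead active learning queries the candidate whose label is expected to reduce a measure of uncertainty the most. For classification, the natural measure is the excess error of the optimal Bayesian classifier (OBC), known as MOCU (Yoon et al., 2013). The resulting method is expected loss reduction (Roy and McCallum, 2001). It assigns no value to a query that cannot immediately change a prediction, so it can stall. Chen et al. (2015) proved such a failure for the closely related knowledge gradient in crowd labeling, and gave a consistent optimistic variant.

Several methods restore convergence by changing the measure. Zhao et al. (2021a) introduced Soft MOCU and proved convergence for fixed $k$ when the pool and the model class are finite. There are similar guarantees for weighted MOCU (Zhao et al., 2021b) and for strictly proper scoring rules (Tan et al., 2021). Bect et al. (2019) developed a general consistency theory under Gaussian process priors. These results concern a fixed measure and give no rate. Zhao et al. (2021a) found larger $k$ better initially and smaller $k$ better later, and suggested varying $k$ during learning. To our knowledge, no schedule has been analyzed.

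In this paper, we study the opposite direction: can the softening be gradually removed? The question resembles that of cooling schedules in simulated annealing (Hajek, 1988). Here, however, the selection is greedy at every temperature, and failure occurs when tiny gains near a decision boundary permanently outbid large uncertainty far from it.

We first determine exactly which nondecreasing schedules converge, in three nested classes of problems. We then show that annealing makes this myopic method asymptotically Bayes optimal, and we locate the point where optimality is lost up to a bounded additive term in $k_n$. The closest optimality result we know is that of Komiyama et al. (2021) for best arm identification. They showed that Bayesian simple regret has order $1/n$ and comes from near ties, and they matched their lower bound within a factor 4.8 by a two-stage algorithm that knows its budget. We use the same localization at near ties. In our problem it yields the exact constant, attained without knowledge of the budget or forced exploration.

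## 2 BACKGROUND

We first fix the model and the algorithm.

### 2.1 Mean Objective Cost of Uncertainty

A *problem* consists of a pool $\mathcal X$ with test distribution $\mu$, labels $\{1,\dots,M\}$ with $M\ge2$, and a prior $\pi_0$ on a model class $\Theta$. Both spaces are standard Borel. The label distribution $\theta_x=(p(y|x,\theta))_y$ lies in the simplex $S$ and is jointly measurable. Candidates may be queried repeatedly, and labels are independent given $\theta$. The problem is *noisy* if all $\theta_{x,y}$ are positive; no uniform lower bound is required.

For a posterior $\pi$, let $p(x)=\mathbb E_\pi\theta_x$. The OBC predicts $\arg\max_y p_y(x)$, with ties resolved in a fixed order, and MOCU is
$$\mathcal M(\pi)=\int\Big(\mathbb E_\pi\max_y\theta_{x,y}-\max_y p_y(x)\Big)\,\mu(dx).$$
Let $\pi_n$ be the posterior after $n$ queries. The expected excess error of the OBC, or *regret*, is $R_n=\mathbb E\,\mathcal M(\pi_n)$. A method *converges* if $\mathcal M(\pi_n)\to0$ almost surely when $\theta\sim\pi_0$. For finite $\Theta$, this is convergence under every model of positive prior mass.

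On a finite pool, write $d=|\mathcal X|$ and $w_x=\mu(\{x\})>0$, and let $N_x(n)$ count the queries of $x$. We realize the labels by drawing an infinite i.i.d. sequence from each $\theta_x$ and revealing it in order. The empirical distribution of its first $N$ terms is $\hat\theta_{x,N}$, with $\hat\theta_{x,0}=0$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\Delta(p)$ for the gap between the two largest coordinates of $p$. Positive constants $c,C$ may change between occurrences. They do not depend on $n$, $k$ or the data.

### 2.2 Annealed Soft-MOCU-based Active Learning

Soft MOCU replaces $\max_y p_y(x)$ by $f_k(p(x))$, where $f_k(p)=k^{-1}\log\sum_y e^{kp_y}$. Its expected reduction from querying $x$ is the acquisition function $U_k(x)$.

Let $K(x,x')=\operatorname{Cov}_\pi(\theta_x,\theta_{x'})$ have rows $K_y(x,x')$, and let $\tau(x)=\operatorname{tr}K(x,x)$. Observing $y$ at $x$ moves $p(x')$ by the *step*
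$$\delta=\delta_y(x,x')=K_y(x,x')/p_y(x).$$
The step has mean zero under $y\sim p(x)$. With $H_k=\nabla^2f_k$, Taylor's formula gives
$$U_k(x)=\int J_k(x,x')\,\mu(dx'),\qquad J_k(x,x')=\mathbb E_y\int_0^1(1-t)\,\delta^{\top}H_k(p(x')+t\delta)\,\delta\,dt. \tag{1}$$

A *schedule* is a deterministic sequence $0<k_0\le k_1\le\cdots$. *Annealed Soft MOCU* chooses $x_{n+1}$ to maximize $U_{k_n}$ under $\pi_n$, with any measurable tie-breaking rule. If the supremum is not attained, it takes any candidate achieving at least half of it.

## 3 METHODS

In this section, we first bound the acquisition function from both sides, which settles convergence. We then refine the bounds for regular priors to obtain the regret.

### 3.1 Analysis of the Acquisition Function

**Lemma 1** *Let $p,p'\in S$, let $a,b$ be the most and second most likely labels under $p$, and let $\sum_yv_y=0$. Then*
$$\tfrac kM e^{-kp_a}|v|^2\le v^\top H_k(p)v\le Mk\,e^{-k\Delta(p)}|v|^2, \tag{2}$$
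$$v^\top H_k(p)v\ge kM^{-2}e^{-k\Delta(p)}(v_a-v_b)^2, \tag{3}$$
$$H_k(p')\preceq e^{2k|p-p'|}H_k(p). \tag{4}$$

*Proof.* Let $g_y=e^{kp_y}/\sum_ze^{kp_z}$. Then
$$v^\top H_k(p)v=k\min_{s\in\mathbb R}\sum_yg_y(v_y-s)^2=k\sum_{y<z}g_yg_z(v_y-v_z)^2.$$
The lower bound in (2) follows from $g_y\ge e^{-kp_a}/M$. For the upper bound, use $g_yg_z\le e^{-k\Delta(p)}$ and $\sum_{y<z}(v_y-v_z)^2=M|v|^2$. The pair $\{a,b\}$ gives (3). Passing to $p'$ multiplies each $g_y$ by at most $e^{2k|p-p'|}$, which gives (4). □

**Lemma 2** *For any query rule, almost surely on the event $\mathcal M(\pi_n)\not\to0$, there is a random $\gamma\in(0,1)$ such that, for all large $n$ and all $k>0$,*
$$\sup_xU_k(x;\pi_n)\ge\gamma k\,e^{-(1-\gamma)k}.$$

Thus unresolved uncertainty always offers a gain exponentially larger than $e^{-k}$. Passing to the limiting posterior follows the approach of Bect et al. (2019).

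*Proof.* Put $s=|K(x,x')|^2$. By Cauchy–Schwarz,
$$s\le\tau(x)\tau(x')\le1-|p(x')|^2\le2\big(1-\max_yp_y(x')\big).$$
For $t\le1/2$, every coordinate of $p(x')+t\delta$ is therefore at most $1-s/4$. Also $\mathbb E_y|\delta|^2\ge s$. By (1) and (2), $J_k(x,x')\ge\frac{3k}{8M}se^{-k(1-s/4)}$. This expression is convex in $s\ge0$, so
$$\sup_xU_k(x)\ge\tfrac{3k}{8M}Ge^{-k(1-G/4)},\qquad G=\iint|K(x,x')|^2\,\mu(dx)\mu(dx').$$

View $\theta$ as a bounded random element of $L^2(\mu;\mathbb R^M)$. Then $G(\pi_n)$ is the squared Hilbert–Schmidt norm of its posterior covariance operator $K_n$. Apply martingale convergence in Hilbert spaces to $\theta$, $\theta\otimes\theta$ and $\|\theta\|^2$. Almost surely, $K_n$ converges in Hilbert–Schmidt norm to the covariance $K_\infty$ given all the data, and $\operatorname{tr}K_n\to\operatorname{tr}K_\infty$.

The maximum is 1-Lipschitz, so $\mathcal M(\pi_n)\le(\operatorname{tr}K_n)^{1/2}$. On the stated event, $K_\infty\ne0$, and $G(\pi_n)$ has a positive limit. □

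Define $V(x)=\int\mathbb E_y|\delta_y(x,x')|^2\mu(dx')$, so that $U_k(x)\le MkV(x)$ by (2). Let $V_m$ and $\tau_m$ denote $V(x_{m+1})$ and $\tau(x_{m+1})$ under $\pi_m$.

**Lemma 3** *For any query rule and $n\ge2$, with minima over $n/2\le m<n$:*

1. $\mathbb E\min V_m\le C/n$;
2. *if $\mathcal X$ is finite, $\mathbb E\min\tau_m\le C(\log n)/n$;*
3. *if $\mathcal X$ and $\Theta$ are finite, $\mathbb E\min V_m\le Ce^{-cn}$.*

*Proof.* The predictive distributions form a martingale in the unit ball of $L^2(\mu;\mathbb R^M)$. Its increments are orthogonal, so $\sum_m\mathbb EV_m\le1$. This proves the first claim.

The posterior mean minimizes squared error, and each pair $(x,N)$ occurs at most once as $(x_{m+1},N_{x_{m+1}}(m))$. Hence
$$\sum_{m<n}\mathbb E\tau_m\le\sum_x\sum_{N<n}\mathbb E|\theta_x-\hat\theta_{x,N}|^2\le d(2+\log n),$$
which proves the second.

For any $q\in S$, we have $K_y(x,x')=\mathbb E_\pi[(\theta_{x,y}-q_y)(\theta_{x'}-p(x'))]$. Since $S$ has diameter $\sqrt2$,
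$$\mathbb E_y|\delta|^2\le\sqrt2\sum_y|K_y(x,x')|\le4\pi(\theta_x\ne q).$$
Take $q$ to be the possible value of $\theta_x$ nearest to $\hat\theta_{x,N}$. By Hoeffding's inequality, it is wrong with probability at most $Ce^{-cN}$. Sum over pairs $(x,N)$ as before. The expected sum of $V_m$ over queries of candidates already holding at least $\lfloor n/(4d)\rfloor$ labels is then at most $Ce^{-cn}$. At most $n/4$ queries are excluded, so some $m\in[n/2,n)$ is included. □

**Lemma 4** *Let $\mathcal X$ be finite. Suppose that $x$ maximizes $U_k$, that $p_y(x)\ge\underline p>0$ for all $y$, and that $k^2\tau(x)\le1$. Then $U_k(x)\le Ck(1+k)\tau(x)^2$, where $C$ may depend on $\underline p$.*

The square in this bound produces the constant 2 in the threshold.

*Proof.* Let $T=\max_{x'}\operatorname{tr}[H_k(p(x'))K(x',x')]$, attained at $x^*$. Every step caused by querying $x$ satisfies $k|\delta|\le1/\underline p$. By Cauchy–Schwarz,
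$$K_y(x,x')H_k(p(x'))K_y(x,x')^\top\le\operatorname{Var}(\theta_{x,y})\,T.$$
Thus (1) and (4) give $U_k(x)\le C\tau(x)T$.

Write $H=H_k(p(x^*))$ and $K=K(x^*,x^*)$. Restrict the integral defining $J_k(x^*,x^*)$ to $t\le1/(1+k)$ and apply (4). Since $T^2\le\operatorname{tr}H\cdot\operatorname{tr}(KHK)$ and $\operatorname{tr}H\le k$,
$$U_k(x^*)\ge\frac{c\operatorname{tr}(KHK)}{1+k}\ge\frac{cT^2}{k(1+k)}.$$
Now $U_k(x^*)\le U_k(x)$ gives $T\le Ck(1+k)\tau(x)$, and the claim follows. □

### 3.2 Sharp Convergence Guarantee

**Theorem 1** *Annealed Soft MOCU converges*

*(a) on every problem with finite $\mathcal X$ and $\Theta$ if and only if $\liminf k_n/n=0$;*

*(b) on every noisy problem with finite $\mathcal X$ if and only if $\liminf k_n/\log n\le2$;*

*(c) on every problem if and only if $\liminf k_n/\log n\le1$.*

*The condition in (c) remains necessary if one considers only noisy problems, or only finite pools.*

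*Proof of sufficiency.* Restrict $n$ to a deterministic subsequence attaining the relevant liminf. By Lemma 3 and Fatou's lemma, almost surely there are infinitely many such $n$, with times $m\in[n/2,n)$, for which
$$\text{(a) }V_m=O(e^{-cn}),\qquad\text{(b) }\tau_m=O(n^{-1}\log n),\qquad\text{(c) }V_m=O(n^{-1}).$$
The implied constants are random. In case (b), each predictive probability converges to the conditional expectation of a positive variable. These probabilities are therefore eventually bounded below, and Lemma 4 applies. In the three cases, $U_{k_m}(x_{m+1})/k_m$ is respectively
$$O(e^{-cn}),\qquad O(n^{-2}\log^3n),\qquad O(n^{-1}).$$
If convergence fails, Lemma 2 and $k_m\le k_n$ bound the same quantity below by $\frac\gamma2e^{-(1-\gamma)k_n}$. This is respectively at least $e^{-o(n)}$, $n^{-2+2\gamma-o(1)}$ and $n^{-1+\gamma-o(1)}$, a contradiction.

*Proof of necessity.* We use two labels and write $t_x=\theta_{x,1}$. By (2) and (3), the curvature in (1) is now of exact order $ke^{-k\Delta}$.

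Fix $\beta\in[1/2,1)$ and a small $\epsilon>0$. Each example contains a candidate $z$ of weight $1/2$, independent of the others. Set $t_z=(3+\beta)/4$ with probability $1-\epsilon$, and $t_z=1/4$ otherwise. A first label at $z$ would move its prediction by $O(\epsilon)$, keeping the gap above $\beta$. So, until $z$ is queried,
$$U_k(z)\le C\epsilon^2ke^{-\beta k},\qquad\mathcal M(\pi_n)\ge\epsilon/4. \tag{5}$$
It suffices to arrange that, with positive probability, at every time up to the first query of $z$ some other candidate has
$$U_{k_n}\ge c\epsilon k_ne^{-\beta k_n}, \tag{6}$$
with $c$ independent of $\epsilon$. For small $\epsilon$, the candidate $z$ is then never queried.

(a) If the condition fails, $k_n\ge\kappa n$ for some $\kappa>0$ and all $n$. Take $\beta=1/2$ and $0<\eta\le1/16$ with $(1-4\eta)^2\ge e^{-\kappa/4}$. Add a candidate $u$ with $t_u$ uniform on $\{\frac12+\eta,\frac12+2\eta\}$. Each label changes the posterior odds by a factor between $1-4\eta$ and its reciprocal. After $n$ labels, $\operatorname{Var}(t_u)\ge\eta^2(1-4\eta)^n/4$. All gaps at $u$ are at most $1/4$, so
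$$U_{k_n}(u)\ge ck_ne^{-k_n/4}(1-4\eta)^{2n}\ge ck_ne^{-k_n/2}.$$

(b) Choose $\beta$ and $\eta\in(0,1/2)$ with $e^{(\beta-\eta)k_n}\ge c(n+1)^2$ for all $n$. Add $u$ with $t_u\sim\mathrm{Beta}(A,A)$. For large $A$, Doob's inequality shows that its posterior mean stays within $\eta/4$ of $1/2$ forever with probability at least $1/2$. One more label moves this mean by at most $\eta/4$. After $n$ labels, $\mathbb E_y|\delta|^2=(1-|p(u)|^2)/(2A+n+1)^2$. Hence $U_{k_n}(u)\ge ck_ne^{-\eta k_n}(n+1)^{-2}$, which gives (6).

(c) Choose $\beta$ and $\eta,\xi\in(0,1/2)$ with $e^{(\beta-\eta)k_n}\ge c(n+1)^{1+\xi}$ for all $n$. For a noisy example, add independent candidates $u_1,u_2,\dots$ with weights proportional to $i^{-1-\xi}$ and with $t_{u_i}$ uniform on $\{\frac12,\frac{1+\eta}2\}$. At time $n$, one of the first $n+1$ is unqueried. Its acquisition value is at least $ck_ne^{-\eta k_n}(n+1)^{-1-\xi}$, which gives (6).

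For a finite example, add instead two candidates $u,u'$. With probability $1-\epsilon$, let $(t_u,t_{u'})=(0,(3+\beta)/4)$. Otherwise, let $t_u\sim\mathrm{Beta}(\xi,1)$ and $t_{u'}=1/2$. Suppose that $t_u=0$ and that the first $n$ queries were of $u$. The second alternative has posterior probability at most $\epsilon$, so $U_k(u')$ also satisfies the upper bound in (5). The predictive probability of label 1 at $u$ is at least
$$\epsilon\int_0^1\xi t^{\xi}(1-t)^n\,dt\ge c\epsilon(n+1)^{-1-\xi}.$$
That label would move $p(u')$ to $(\frac12,\frac12)$, and the gap is at most $\eta$ on the last $\eta$-fraction of this step. By (1), $u$ satisfies (6) and is chosen again. □

In example (a), every label is spent on a candidate whose optimal class was certain from the start, although the acquisition function never vanishes.

### 3.3 Analysis under Regular Priors

We now let $2\le d<\infty$ and $\Theta=S^d$. A prior is *regular* if it has density
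$$\pi_0(\theta)=\varphi(\theta)\prod_x\mathrm{Dir}(\theta_x;\alpha_x),$$
where all $\alpha_{x,y}\ge1$ and $\varphi$ is positive and Lipschitz on $S^d$. This includes every positive Lipschitz density. The case $\varphi\equiv1$ is the model used for real data by Zhao et al. (2021a).

Given the data, put
$$A_x=N_x+\sum_y\alpha_{x,y},\qquad q_x=\frac{\alpha_x+N_x\hat\theta_{x,N_x}}{A_x},\qquad\Sigma(q)=\operatorname{diag}q-qq^\top.$$

**Lemma 5** *For a regular prior and any data, $|p(x)-q_x|\le C/A_x$ and $|\delta_y(x,x')|\le C/A_x$. Moreover, the step covariance $D(x,x')=\mathbb E_y\delta\delta^\top$ satisfies*
$$\frac{c\,\Sigma(q_x)}{A_x^2}\preceq D(x,x)\preceq\frac{C\,\Sigma(q_x)}{A_x^2},\qquad D(x,x')\preceq\frac{C\,\Sigma(q_{x'})}{A_xA_{x'}^2}\quad(x'\ne x).$$

*Proof.* Let $\mathbb E'$ denote expectation under $\prod_x\mathrm{Dir}(A_xq_x)$. The posterior has relative density $\varphi/\mathbb E'\varphi$, which is bounded above and below. Hence variances, and means of nonnegative variables, are comparable under the two laws. Under $\mathbb E'$, the covariance of $\theta_x$ is $\Sigma(q_x)/(A_x+1)$.

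We use a standard Dirichlet identity (Sethuraman, 1994). Weighting this law by $\theta_{x,y}/q_{x,y}$ is equivalent to replacing $\theta_x$ by $(1-B)\theta_x+Be_y$, with independent $B\sim\mathrm{Beta}(1,A_x)$. Thus, for Lipschitz $h$,
$$\big|\mathbb E'[\theta_{x,y}h]/q_{x,y}-\mathbb E'h\big|\le\sqrt2\,\mathrm{Lip}(h)/A_x.$$
Taking $h=\varphi$ and $h=\varphi\theta_{x'}$ in Bayes' rule bounds the step. The inequality also holds conditionally on the other blocks $\theta_{-x}$. With $h=\varphi$, it gives
$$\big|\mathbb E_\pi[\theta_{x,y}\mid\theta_{-x}]-q_{x,y}\big|\le Cq_{x,y}/A_x, \tag{7}$$
and hence the bound on $p(x)$.

For $Z=v^\top\theta_{x'}$, Cauchy–Schwarz gives
$$v^\top D(x,x')v=\sum_y\frac{\operatorname{Cov}(\theta_{x,y},Z)^2}{p_y(x)}\le\frac{C\operatorname{Var}Z}{A_x}. \tag{8}$$
When $x'=x$, this is the required upper bound. In that case we also have $\operatorname{Var}Z=\sum_y(v_y-v^\top q_x)\operatorname{Cov}(\theta_{x,y},Z)$. So $(\operatorname{Var}Z)^2\le C\,v^\top\Sigma(q_x)v\cdot v^\top D(x,x)v$, which gives the lower bound.

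When $x'\ne x$, we may replace $Z$ in (8) by $Z'=\mathbb E_\pi[Z\mid\theta_{-x'}]$ without changing the covariances. The deviations in (7) sum to zero, so
$$|Z'-v^\top q_{x'}|\le\frac C{A_{x'}}\sum_yq_{x',y}|v_y-v^\top q_{x'}|\le\frac C{A_{x'}}\sqrt{v^\top\Sigma(q_{x'})v}.$$
This bounds $\operatorname{Var}Z'$ and completes the proof. □

Set $s_x=1-\max_yq_{x,y}\ge1/A_x$ and define
$$W_x=k\,e^{-k\Delta(q_x)}s_x/A_x^2.$$
We have $s_x\le\operatorname{tr}\Sigma(q_x)\le2s_x$. For the top labels $a,b$ of $q_x$, we also have $(e_a-e_b)^\top\Sigma(q_x)(e_a-e_b)\ge4q_{x,a}q_{x,b}\ge cs_x$. Lemmas 1 and 5 therefore yield
$$cke^{-k}A_x^{-3}\le U_k(x)\le CkA_x^{-2}, \tag{9}$$
$$ce^{-Ck/A_x}W_x\le J_k(x,x)\le Ce^{Ck/A_x}W_x, \tag{10}$$
$$J_k(x,x')\le Ce^{Ck/A_{\min}}W_{x'}/A_x\qquad(x'\ne x), \tag{11}$$
where $A_{\min}=\min_xA_x$.

We next express regret in terms of the allocation near ties. Fix $x$ and labels $a\ne b$. Let $e_{ab}$ equal $(e_a-e_b)/2$ in block $x$ and zero elsewhere. Write $\theta=\theta^\circ+te_{ab}$, with $\theta^\circ_{x,a}=\theta^\circ_{x,b}$, and factor Lebesgue measure as $\sigma_{ab}(d\theta^\circ)\,dt$. Let $T_{ab}$ consist of those $\theta^\circ$ interior to $S^d$ at which $a,b$ are strictly more likely at $x$ than all other labels. Define
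$$\nu_x(d\theta^\circ)=\sum_{a<b}\mathbf 1_{T_{ab}}\,\theta^\circ_{x,a}\,\pi_0(\theta^\circ)\,\sigma_{ab}(d\theta^\circ),\qquad C^*=\sum_xw_x\int d\nu_x\in(0,\infty).$$

**Lemma 6** *Fix $x$. Let $N\le n$ be random, let $\hat y$ maximize a vector within $C/N$ of $\hat\theta_{x,N}$, and put $r=\max_y\theta_{x,y}-\theta_{x,\hat y}$. Suppose that*

*(A) $\mathbb P(r>0,\ N<cn)=o(1/n)$ for some $c>0$;*

*(B) there is a function $\rho$, bounded away from zero, such that $N/n\to\rho(\theta^\circ)$ in probability under $\theta^\circ+te_{ab}/\sqrt n$, for all $a\ne b$, all $t$ and $\nu_x$-almost every $\theta^\circ\in T_{ab}$.*

*Then $n\mathbb Er\to\int\rho^{-1}d\nu_x$.*

*Proof.* Decrease $c$ below $\inf\rho$. By (A), we may discard $N<cn$. Split according to the optimal label $a$ and the prediction $b$, and substitute $\theta=\theta^\circ+te_{ab}/\sqrt n$. The ordered pair $(a,b)$ contributes
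$$\int\!\!\int_0^\infty t\,\mathbb P_\theta(\hat y=b,\ N\ge cn)\,\pi_0(\theta)\,\mathbf 1\{\theta\in S^d,\ a\text{ optimal}\}\,dt\,\sigma_{ab}(d\theta^\circ)$$
to $n\mathbb Er$.

For the labels $Y_i$ at $x$, consider the centered walk
$$Z_j=\sum_{i\le j}\big(\mathbf 1\{Y_i=a\}-\mathbf 1\{Y_i=b\}-t/\sqrt n\big).$$
The event in the integral forces $\min_{j\le n}Z_j\le C-ct\sqrt n$. By Hoeffding's maximal inequality, its probability is at most $e^{-(ct-C)_+^2/2}$. Since $\pi_0$ is bounded, dominated convergence applies.

For almost every $\theta^\circ\notin T_{ab}$, the indicator eventually vanishes. On $T_{ab}$, the probability of predicting a third label with $N\ge cn$ tends to zero. By (B) and Kolmogorov's inequality, $(Z_N-Z_{\lfloor\rho n\rfloor})/\sqrt n\to0$ in probability. By the central limit theorem, the probability in the integral tends to $\Phi\big(-t\sqrt{\rho/(2\theta^\circ_{x,a})}\big)$, where $\Phi$ is the standard normal distribution function. Finally, $\int_0^\infty t\Phi(-t)\,dt=1/4$. The pairs $(a,b)$ and $(b,a)$ thus give the integrand $\theta^\circ_{x,a}\pi_0(\theta^\circ)/\rho$ together. □

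The position of a schedule relative to the optimality threshold is
$$\omega_n=k_n-2\log n+3\log\log n.$$
Let $\mathcal E_n$ be the event that $\|\hat\theta_{x,N}-\theta_x\|_\infty\le\sqrt{2(\log n)/N}$ for all $x$ and $1\le N\le n$. By Hoeffding's inequality, $\mathbb P_\theta(\mathcal E_n^c)\le2dMn^{-3}$ for every $\theta$.

**Lemma 7** *Suppose that the prior is regular and $\omega_n\to-\infty$. Then:*

1. *$\min_xN_x(n)/\log n\to\infty$, uniformly over label sequences;*
2. *after a deterministic time, the chosen candidate always has $W_x\ge c\max_{x'}W_{x'}$;*
3. *condition (A) holds for the OBC at every $x$, with $N=N_x(n)$.*

*The same holds for any bounded positive sequence $(k_n)$, monotone or not.*

The first claim says that every candidate receives enough labels to correct an unlucky start.

*Proof.* Take a most frequently queried candidate at time $n$, and let $m<n$ be the last time it was chosen. At that time its $A$-value was at least $n/d$, and $m\ge n/d-1$. Comparing it with any $x$ through (9) gives
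$$A_x(n)\ge A_x(m)\ge c(n^2e^{-k_m})^{1/3}\ge ce^{-\omega_n/3}\log n.$$
This proves the first claim. For a bounded sequence, use $k_m\le\sup_jk_j$ in the last step.

Eventually $k_n\le2\log n$, so $k_n/A_{\min}(n)\to0$. By (10) and (11),
$$cW_x\le U_{k_n}(x)\le CW_x+o(1)\max_{x'}W_{x'}.$$
The second claim follows.

Apply the second claim at the time $m$ above. It gives $W_x(m)\le Ck_m/n^2$ for every $x$. On $\mathcal E_n\cap\{r>0\}$, Lemma 5 gives $\Delta(\theta_x)\le r\le C\sqrt{(\log n)/N_x(n)}$. Therefore
$$\Delta(q_x(m))\le C\sqrt{(\log n)/N_x(m)}=o(1).$$
In particular $s_x(m)\ge1/4$, and the bound on $W_x(m)$ becomes
$$A_x(m)\ge cn\exp\Big(-C\log n\sqrt{(\log n)/N_x(m)}\Big).$$
By the first claim, this yields $N_x(m)\ge n^{1-o(1)}$. Substituting that estimate back gives $N_x(m)\ge cn$. Thus, for large $n$, the event in (A) is contained in $\mathcal E_n^c$. □

### 3.4 Sharp Optimality Guarantee

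**Theorem 2** *Let the prior be regular. Every active learning method using $n$ labels, even one that knows $n$, has regret at least $(C^*-o(1))/n$. If $k_n\to\infty$ and $\omega_n\to-\infty$, annealed Soft MOCU satisfies $nR_n\to C^*$.*

To first order, the method does as well with $n$ labels in total as the OBC does with $n$ labels at every candidate.

*Proof.* Any method sees a subset of the first $n$ labels of each candidate. Its regret is at least that of the OBC given all $dn$ labels. Lemmas 5 and 6, with $N=n$ and $\rho=1$, give the lower bound.

For the upper bound, by Lemma 7 it remains to verify (B) with $\rho=1$. For $\nu_x$-almost every $\theta^\circ$, there is $\eta>0$ with $\Delta(\theta^\circ_{x'})\ge3\eta$ for all $x'\ne x$. Work under $\theta^\circ+te_{ab}/\sqrt n$ and on $\mathcal E_n$. By Lemma 7, every $q_{x'}(m)$ tends to $\theta^\circ_{x'}$, uniformly over $\sqrt n\le m\le n$. Throughout this range, for large $n$,
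$$\Delta(q_x)\le\eta,\qquad s_x\ge1/3,\qquad\Delta(q_{x'})\ge2\eta\quad(x'\ne x).$$
If $x'\ne x$ is chosen at such a time, then $W_{x'}\ge cW_x$. Hence
$$A_{x'}(m)\le Cn\,e^{-\eta k_{\lfloor\sqrt n\rfloor}/2}=o(n).$$
All candidates other than $x$ therefore receive $o(n)$ labels, which proves (B). □

Both conditions on the schedule are needed. For fixed $k$, define
$$\lambda_x(\theta)=\sqrt{w_x\operatorname{tr}[H_k(\theta_x)\Sigma(\theta_x)]},\qquad C_k=\sum_xw_x\int\frac{\sum_{x'}\lambda_{x'}}{\lambda_x}\,d\nu_x.$$
Every $\lambda_x$ is positive in the interior of $S^d$, so $C_k>C^*$.

**Theorem 3** *Let the prior be regular with $\varphi\equiv1$.*

*(a) If $k_n\to k\in(0,\infty)$, monotonically or not, then $nR_n\to C_k$.*

*(b) If $\omega_n\to+\infty$, then $R_n=n^{-o(1)}$.*

*Proof.* Here $p(x)=q_x$, and a query of $x$ moves only $p(x)$, by $\delta=(e_y-q_x)/(A_x+1)$.

(a) Work in the setting of the preceding proof. By (1) and (4), uniformly over $\sqrt n\le m\le n$,
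$$U_{k_m}(x')=(1+o(1))\,\frac{\lambda_{x'}(\theta^\circ)^2}{2A_{x'}^2}.$$
The chosen candidate thus minimizes $A_{x'}/\lambda_{x'}$ up to a factor $1+o(1)$. Considering the last query of each candidate gives
$$\max_{x'}\frac{A_{x'}(n)}{\lambda_{x'}}\le(1+o(1))\min_{x'}\frac{A_{x'}(n)}{\lambda_{x'}}+O(\sqrt n).$$
So (B) holds with $\rho=\lambda_x/\sum_{x'}\lambda_{x'}$. By (2) and (3), this function is bounded away from zero on the tie sets of $x$. Lemmas 6 and 7 give the claim.

(b) Fix $\epsilon\in(0,1)$, let $j=\lceil\epsilon\log n\rceil$, and take two candidates $u,z$. Let $y_0$ be the prior prediction at $z$. Consider the event on which:

- $\Delta(\theta_u)\le1/\log n$;
- $|q_u-\theta_u|\le C_0A_u^{-1/3}$ after every number of labels at $u$;
- $\theta_{z,y_0}\in[1/4,1/3]$, and another label has probability at least $1/2$ at $z$;
- the first $j$ labels in the sequence of $z$ all equal $y_0$.

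By Hoeffding's inequality and a union bound, we can fix $C_0$ so that the second condition has probability at least $1/2$ for every $\theta$. The event then has probability at least $c\,4^{-j}/\log n$. We claim that on it, for large $n$, the candidate $z$ receives at most $j$ of the first $n$ queries.

Suppose that $N_z(m)=j$ for some $m<n$. Write $k=k_m$ and $A=A_u(m)$. Since $s_z\le C/j$ and $\Delta(q_z)\ge1-C/j$, (10) gives
$$U_k(z)\le Ck\,j^{-3}e^{-k(1-C/j)}. \tag{12}$$
Let $L$ be a large constant. Since $\omega_n\to+\infty$ and $k\ge k_{N_u(m)}$, we can choose $A_0$, as large as we wish, such that $A>A_0$ implies
$$k\ge\kappa:=2\log A-3\log\log A+L,\qquad0\le\kappa\le2\log A.$$
Below, $c$ and $C$ do not depend on $\epsilon$, $L$ or $A_0$.

If $A\le A_0$, every coordinate along a step at $u$ is at most $1-1/(A_0+1)$. By (2),
$$U_k(u)\ge ckA_0^{-3}e^{-k(1-1/(A_0+1))},$$
which exceeds (12) for large $n$.

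If $A>A_0$, then for large $A_0$ and $n$ we have $s_u\ge1/4$, and (10) and (12) give
$$\frac{U_k(z)}{U_k(u)}\le CA^2j^{-3}e^{-k(1-\zeta)},\qquad\zeta=\frac Cj+\frac1{\log n}+CA^{-1/3}<1.$$
We may therefore replace $k$ by $\kappa$ on the right. Since $\log A\le2\log n$, we have $\kappa\zeta\le C/\epsilon$. The ratio is at most
$$C\Big(\frac{\log A}j\Big)^3e^{C/\epsilon-L}\le C\epsilon^{-3}e^{C/\epsilon-L}.$$
This is less than 1 when $L$ is large in terms of $\epsilon$. In both cases $z$ is not chosen, which proves the claim.

On our event, the OBC still predicts $y_0$ at $z$ at time $n$, with excess error at least $w_z/6$. Thus $R_n\ge c\,n^{-\epsilon\log4}/\log n$ for all large $n$. Since $\epsilon$ is arbitrary and $R_n\le1$, the result follows. □

## 4 A WORKED EXAMPLE

Consider two labels and $d\ge2$ equally weighted candidates with independent uniform priors. Each $\nu_x$ has mass $1/4$. At $p=(t,1-t)$,
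$$\operatorname{tr}[H_k(p)\Sigma(p)]=k\,t(1-t)\operatorname{sech}^2\big(k(t-\tfrac12)\big).$$
Hence $C_k=(1+(d-1)I_k)/4$, where
$$I_k=\int_0^12\sqrt{t(1-t)}\operatorname{sech}\big(k(t-\tfrac12)\big)\,dt\sim\frac\pi k\quad(k\to\infty).$$
The theorems, and Lemma 6 with $\rho=1/d$ for the first row, give the following comparison.

| Method, for large $n$ | Regret |
|---|---|
| Round-robin queries | $\sim d/(4n)$ |
| Fixed $k$ | $\sim(1+(d-1)I_k)/(4n)$ |
| $k_n=\log n$ | $\sim1/(4n)$, optimal |
| $k_n=2\log n-4\log\log n$ | $\sim1/(4n)$, optimal |
| $k_n=2\log n-2\log\log n$, or $k_n=2\log n$ | tends to zero, but is $n^{-o(1)}$ |

Every fixed $k$ has a constant that grows linearly with the pool size. Annealing removes this dependence.

## 5 CONCLUSIONS

We determined how quickly the softening in Soft MOCU can be removed. The convergence threshold is $o(n)$ for finite problems, $2\log n$ for finite pools with noisy labels, and $\log n$ in general. In particular, the single schedule $k_n=\log(n+2)$ converges on every problem and is asymptotically Bayes optimal for every regular prior. For Dirichlet priors, no schedule with a finite positive limit is optimal, and crossing $2\log n-3\log\log n$ changes the regret from optimal to slower than every power.

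These statements are asymptotic for a fixed problem, and they do not identify the best $k$ for a small budget. We have also not determined the regret inside the window $\omega_n=O(1)$. The logarithmic thresholds arise from the exponentially small curvature of log-sum-exp away from ties, so other softenings may permit faster annealing.
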